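\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cost}{\mathsf{C}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{Repairing Similar People Similarly:\\
The Price of Individual Fairness in Transport to Counterfactual Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fixed classifier has disparate impact, it can be repaired by transporting the features of the disadvantaged group to a counterfactual distribution. To treat similar people similarly, one can require the randomized transport to be $1/\eps$-Lipschitz in total variation. In this paper, we determine what this requirement costs. We show that the quadratic transport cost rises by $\Gamma\eps^2+o(\eps^2)$, where $\Gamma$ is the integral of a universal function of the Hessian of the Brenier potential. One formula covers smooth, discrete and singular counterfactual distributions, with no regularity assumption on the transport map. We then ask which noise an optimal preprocessor should add. For Euclidean similarity in $\R^d$, uniform noise on a ball is optimal at a point with Hessian $A$ if and only if $\lambda_{\min}(A)\ge\tr A/(d+2)$. In the plane we find the optimal noise for every positive definite $A$: a disc up to condition number $3$, and a disc cut by an ellipse beyond it. Finally, we optimize over all counterfactual distributions for statistical parity, and obtain the price in closed form for linear classifiers.
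\end{abstract}

\section{Introduction}

A classifier is \emph{repaired} when its disparate impact is removed by changing its inputs and leaving the model alone. \citet{wang} do this in two steps. They first learn a \emph{counterfactual distribution} $Q$ of features for the disadvantaged group, under which a chosen disparity is minimal. They then build a randomized preprocessor $T$ by solving a quadratic optimal transport problem from the group's actual distribution $P_0$ to $Q$.

Optimal transport can send two almost identical people to very different places. \citet[Section 4]{wang} therefore propose to add constraints that bound the total variation distance between $T(x)$ and $T(x')$ by the distance between $x$ and $x'$. They do not analyze the resulting program. Two features make it hard to analyze:
\begin{itemize}
\item With continuous features, the constraints exclude every nonconstant deterministic map, including the identity. Noise must be added, yet the output must have law exactly $Q$.
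\item Counterfactual distributions are irregular. Those learned from data are discrete, and the cheapest one for statistical parity puts positive mass on the decision boundary. The transport map then jumps along some surfaces and collapses dimensions elsewhere.
\end{itemize}

In this paper, we ask how much further people must be moved because of these constraints, and how a preprocessor should randomize to keep this distance small. We give a sharp answer when the similarity scale $\eps$ is small.

\paragraph{Contributions} Our results are as follows.
\begin{enumerate}
\item We find the exact leading term of the excess cost, for every similarity norm and without regularity of $Q$ or of the transport map (Proposition~\ref{p:main}). It is approached by a preprocessor that adds noise, denoises, and then transports.
\item We characterize, in every dimension, when uniform noise on a ball is optimal (Proposition~\ref{p:ball}). The ball stays exactly optimal for an open set of anisotropic Hessians, up to a sharp threshold.
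\item We solve the Euclidean noise design problem completely in the plane (Proposition~\ref{p:plane}). On the line we solve the constrained transport problem itself, for every $\eps$ (Proposition~\ref{p:line}).
\item We find the price when $Q$ may be any counterfactual distribution for statistical parity, with a closed form for linear classifiers (Proposition~\ref{p:free}).
\end{enumerate}

\paragraph{Use Cases} The results concern settings where a group-specific preprocessor is permitted, but sharp distinctions within the group are not. For instance:
\begin{itemize}
\item A lender repairs a purchased score and wants to know how much extra distortion a given similarity standard forces.
\item A hospital has fixed such a standard and must choose the noise with which to meet it.
\end{itemize}

\paragraph{Related Work}
Transport with a Lipschitz constraint on the kernel goes back to the fair affirmative action program of \citet[Section 4]{dwork}. We study the version of \citet{wang}, with quadratic cost and a counterfactual target. We know of no earlier asymptotics for the value of either program. The closest quantitative result is that of \citet[Theorem 2]{xue}. For two actions with linear rewards and no marginal constraint, they show that an $L$-Lipschitz policy loses reward of order $L^{-2}$, up to constants. Our formula allows a continuum of outputs with a prescribed law. For continuous densities it also gives the exact constant in their problem (Example~\ref{e:arms}).

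Sharp expansions are known when transport is regularized by a divergence penalty \citep{pal,conforti,cardoso}. The recent results of \citet{cardoso} assume a $C^2$ potential whose Hessian is bounded above and below. Discrete targets have a different expansion under the entropic penalty \citep{altschuler}. Like these works, we write the excess cost as a Fenchel--Young gap, and like \citet{cardoso} we split a coupling into local pieces and a remainder. The constraint studied here behaves differently from those penalties: smooth and singular parts of the map contribute at the same order, and the optimal local profile is not an affine image of one fixed shape.

Uniform noise is familiar from scalar $(0,\delta)$-differential privacy \citep{geng}. Directional total variation of densities is used in randomized smoothing \citep{yang} and in vector balancing \citep{guo}. The case $A=I$ of Proposition~\ref{p:ball} follows from the isoperimetric inequality and the moment--entropy inequality of \citet{lyz}; our contribution is the anisotropic case. Its proof uses calibrations, a standard tool for total variation problems \citep[see e.g.,][]{alter}. One step of our lower bound is a total variation analogue of the van Trees inequality \citep{gill}.

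\section{Framework}

In this section, we define the constrained transport problem and solve it for a single feature. All proofs are in Appendix~\ref{app}.

\paragraph{Preliminaries}
Let $P_0$ and $P_1$ be the feature distributions on $\R^d$ of the target (disadvantaged) and baseline groups. Let $\X\subseteq\supp P_0$ be a feature space with $P_0(\X)=1$, and let $Q$ be the counterfactual distribution. Both $P_0$ and $Q$ have finite second moments. Until Section~\ref{s:repair}, it does not matter which classifier or disparity metric produced $Q$.

Transport is measured with the Euclidean norm $|\cdot|$. Similarity is measured with any norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. For random variables $U,V$ we write $\TV(U,V)=\sup_B|\Pr(U\in B)-\Pr(V\in B)|$. For a set $K$, $|K|$ is its volume.

\paragraph{Individually Fair Preprocessors}
A preprocessor is a Markov kernel $T$ from $\X$ to $\R^d$. We write $X\sim P_0$ for its input and $Y=T(X)$ for its output.

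\begin{defn}
A preprocessor is \emph{$\eps$-fair} if
\begin{equation}\label{eq:fair}
\TV\big(T(x),T(x')\big)\le\|x-x'\|/\eps\qquad\text{for all }x,x'\in\X .
\end{equation}
The \emph{fair transport cost} is
\[
\Cost_\eps(P_0,Q)=\inf\big\{\E|X-T(X)|^2:\ T\text{ is $\eps$-fair},\ T(X)\sim Q\big\}.
\]
\end{defn}

The problem is feasible, since $T$ may ignore its input. Without \eqref{eq:fair}, its value is the squared Wasserstein distance $W_2^2(P_0,Q)$. For finitely supported marginals, with $\X$ the set of atoms, it is the linear program of \citet{wang}. That program converges to the population problem.

\begin{prop}\label{p:lp}
Let $\X$ and $\supp Q$ be bounded. Let $\hat P_n\to P_0$ and $\hat Q_n\to Q$ weakly, where $\hat P_n$ and $\hat Q_n$ are finitely supported in $\X$ and $\supp Q$. Then $\Cost_\eps(\hat P_n,\hat Q_n)\to\Cost_\eps(P_0,Q)$ for each $\eps>0$.
\end{prop}

With one feature, it is optimal to add uniform noise and then match quantiles.

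\begin{prop}\label{p:line}
Let $d=1$ and $\|\cdot\|=|\cdot|$. Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of $X$, let $F$ be the distribution function of $X+\eps U$, and let $F_Q^{-1}$ be the quantile function of $Q$. For all $P_0$, $Q$ and $\eps>0$, the preprocessor $T^*(x)=F_Q^{-1}(F(x+\eps U))$ attains $\Cost_\eps(P_0,Q)$.
\end{prop}

\paragraph{Transport Potentials}
From now on, $\X$ is open and convex, and $P_0$ has a density $p$ that is continuous and positive on $\X$ and zero outside it. By \citet{brenier}, the unconstrained optimal preprocessor is $\nabla\varphi$, for a lower semicontinuous convex function $\varphi$ that is finite on $\X$. Its distributional Hessian is a positive semidefinite matrix of Radon measures on $\X$. We write
\begin{equation}\label{eq:hess}
D^2\varphi=H\,m=\nabla^2\varphi(x)\,dx+nn^{\top}m_s .
\end{equation}
Here $m=\Delta\varphi$ is the trace of $D^2\varphi$, so that $\tr H=1$, and $m_s$ is the singular part of $m$. The singular part of $D^2\varphi$ has the stated form, with a unit vector field $n$, by the rank-one theorem of \citet{alberti}. If $\nabla\varphi$ jumps across a surface, then $n$ is its normal and $m_s$ is the jump size times surface measure.

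We need one integrability condition.

\begin{assume}\label{a:int}
For some $\ell>0$, the envelope $\bar p(x)=\sup_{|x'-x|<\ell}p(x')$ satisfies $\int_\X\bar p\,dm<\infty$.
\end{assume}

This holds whenever $\X$, $p$ and $\supp Q$ are bounded, since $\varphi|_\X$ then extends to a Lipschitz convex function on $\R^d$. It also holds for Gaussian $P_0$ and every $Q$ with finite second moment. Indeed, $\bar p$ is then at most a constant times $p^{3/4}$, and $\int p^{3/4}dm\le\int|\nabla p^{3/4}||\nabla\varphi|\,dx$ is finite by the Cauchy--Schwarz inequality.

\section{Methodology}

In this section, we reduce the excess cost to a local noise design problem, and then study that problem.

\subsection{Measuring the Price of Fairness}

\begin{defn}
A random vector $Z$ in $\R^d$ is \emph{admissible} if $\TV(Z+v,Z)\le\|v\|$ for all $v\in\R^d$. The \emph{local price} of a matrix $A\succeq0$ is
\[
\Phi(A)=\inf\big\{\E[Z^\top AZ]:\ Z\text{ admissible}\big\}.
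\]
\end{defn}

The function $\Phi$ is concave and positively homogeneous of degree one. It depends only on the similarity norm. Our main result is that it determines the excess cost.

\begin{prop}\label{p:main}
Under Assumption~\ref{a:int}, as $\eps\to0$,
\[
\Cost_\eps(P_0,Q)=W_2^2(P_0,Q)+\Gamma\,\eps^2+o(\eps^2),
\]
where
\begin{equation}\label{eq:Gamma}
\Gamma=\int_\X p\,\Phi(H)\,dm=\int_\X\Phi\big(\nabla^2\varphi\big)\,dP_0+\frac1{12}\int_\X p\,\|n\|_*^2\,dm_s .
\end{equation}
\end{prop}

We call $\Gamma$ the \emph{price of individual fairness}. Although $\Phi$ is defined through additive noise, the lower bound holds for all $\eps$-fair preprocessors. The two terms in \eqref{eq:Gamma} have the same order for different reasons. Where the map is smooth, everyone pays about $\eps^2$. Near a jump, a fraction of about $\eps$ of the group pays about $\eps$.

\begin{example}
Let $P_0$ be uniform on $(0,1)$, let $\|\cdot\|=|\cdot|$, and let $Q$ have bounded support. Then $\Gamma=m((0,1))/12=\operatorname{diam}(\supp Q)/12$. The price is $1/12$ whether $Q$ is $P_0$ itself, a fair coin on $\{0,1\}$, or the Cantor distribution.
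\end{example}

\begin{example}\label{e:arms}
Let $\X$ and $p$ be bounded, and suppose that finitely many actions have rewards $a_k+\gamma_k\cdot x$. Put $\varphi(x)=\max_k(a_k+\gamma_k\cdot x)$. The least reward lost by an $\eps$-fair policy is $\frac12\Gamma\eps^2+o(\eps^2)$, as we check in Appendix~\ref{app:main}. For two actions with reward gap $a+\gamma\cdot x$, as in \citet{xue}, this gives
\[
\frac\Gamma2=\frac{\|\gamma\|_*^2}{24\,|\gamma|}\int_{\{a+\gamma\cdot x=0\}}p\,d\mathcal H^{d-1}.
\]
\end{example}

\subsection{Computing the Local Price}

In this subsection, similarity is Euclidean. Let $\omega_d$ be the volume of the unit ball, with $\omega_0=1$, and put
\[
r_d=\frac{\omega_{d-1}}{\omega_d},\qquad c_d=\frac{r_d^2}{d+2}.
\]
Uniform noise on the ball of radius $r_d$ is admissible and has covariance $c_dI$. We have $c_1=\frac1{12}$, $c_2=\frac1{\pi^2}$ and $c_3=\frac9{80}$. Log-convexity of the gamma function gives $c_d<\frac1{2\pi}$ for all $d$.

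One might expect that any anisotropy in $A$ could be exploited, by adding less noise in the expensive directions and more in the cheap ones. This is false below a sharp threshold.

\begin{prop}\label{p:ball}
For every $A\succeq0$ we have $\frac1{12}\tr A\le\Phi(A)\le c_d\tr A$, and
\begin{equation}\label{eq:threshold}
\Phi(A)=c_d\tr A\quad\Longleftrightarrow\quad\lambda_{\min}(A)\ge\frac{\tr A}{d+2}.
\end{equation}
Moreover, $\Phi(A\oplus0)=\Phi(A)$. In particular, an orthogonal projection of rank $k\ge1$ has local price $kc_k$.
\end{prop}

In the plane, \eqref{eq:threshold} says that the disc is optimal exactly up to condition number $3$. The next result covers the remaining positive definite matrices.

\begin{prop}\label{p:plane}
Let $d=2$ and $A=\operatorname{diag}(a,b)$ with $a>3b>0$. Put
\[
K_\lambda=\{z:\ |z|\le1,\ z^\top Az\le\lambda\}.
\]
There is $\lambda\in(b,a)$ with $\lambda|K_\lambda|=3\int_{K_\lambda}z^\top Az\,dz$. For any such $\lambda$, uniform noise on $\frac2{|K_\lambda|}K_\lambda$ is optimal, and
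\[
\Phi(A)=\frac{4\lambda}{3|K_\lambda|^2}.
\]
\end{prop}

Proposition~\ref{p:ball} also locates $\Gamma$ within a factor $6/\pi<2$ in every dimension:
\[
\frac1{12}\int p\,dm\ \le\ \Gamma\ \le\ \frac1{2\pi}\int p\,dm .
\]
For $P_0=N(\mu,I)$, integration by parts gives $\int p\,dm=\E[(X-\mu)\cdot\nabla\varphi(X)]$, which can be read off the unconstrained transport plan.

\section{Model Repair}\label{s:repair}

In this section, we construct preprocessors that approach the price, and then optimize the counterfactual distribution.

\paragraph{Preprocessor}
Different regions may need different noise. Let $\chi_1,\dots,\chi_k:\R^d\to[0,1]$ be nonzero Lipschitz functions with disjoint compact supports in $\X$, and put $\chi_0=1-\sum_{j\ge1}\chi_j$. Choose $\Lambda$ with $\frac12\sum_{j\ge0}|\chi_j(x)-\chi_j(x')|\le\Lambda\|x-x'\|$. Let $Z_1,\dots,Z_k$ be bounded admissible noises with even densities and covariances $\Sigma_j$. Let $Z_0$ be uniform on a centered Euclidean ball whose radius $R_0$ is large enough to make it admissible.

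\begin{alg}[Perturb, denoise, transport]\label{alg}
Given $\eps<1/\Lambda$ and an input $x$, put $\kappa=\eps/(1-\Lambda\eps)$. Conditional laws below refer to $X\sim P_0$.
\begin{enumerate}
\item Draw $J=j$ with probability $\chi_j(x)$, and put $W=x+\kappa Z_J$.
\item If $J=j\ge1$, compute $M=\E[X\mid J=j,W]$. Draw $Y$ given $M$ from an optimal coupling between the law of $M$ given $J=j$ and the law of $\nabla\varphi(X)$ given $J=j$.
\item If $J=0$, draw $X'$ from the law of $X$ given $(J=0,W)$, and put $Y=\nabla\varphi(X')$.
\end{enumerate}
\end{alg}

Step 2 solves a new transport problem after denoising. This restores the marginal exactly and needs no derivatives of $\nabla\varphi$. Step 3 is a cruder rule for the tails, the boundary, and the seams between regions.

\begin{prop}\label{p:alg}
Algorithm~\ref{alg} is $\eps$-fair and $Y\sim Q$. Under Assumption~\ref{a:int}, if $\chi_0$ vanishes on a neighborhood of a compact set $F\subset\X$, then
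\[
\limsup_{\eps\to0}\frac{\E|X-Y|^2-W_2^2(P_0,Q)}{\eps^2}\le\sum_{j=1}^k\int\chi_j\,p\,\tr(\Sigma_jH)\,dm+4dR_0^2\int_{\X\setminus F}\bar p\,dm .
\]
\end{prop}

\paragraph{Choice of Noise}
Suitable regions and noises bring this bound arbitrarily close to $\Gamma$. For Euclidean similarity, one large region with ball noise brings it arbitrarily close to $c_d\int p\,dm$. For $d\ge2$, this value equals $\Gamma$ exactly when $m_s=0$ and $\nabla^2\varphi$ satisfies the condition in \eqref{eq:threshold} almost everywhere.

\paragraph{Choice of Counterfactual Distribution}
Counterfactual distributions are not unique, so one may hope to lower the price by letting $Q$ depend on $\eps$. We settle this for statistical parity. Let the classifier be the indicator $h$ of a closed set $C\subset\R^d$, with gap $\delta=P_1(C)-P_0(C)>0$ and $P_1(C)<1$. The counterfactual distributions on $\R^d$ are those with $Q(C)=P_1(C)$.

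Choose $\tau>0$ with $P_0(\dist(\cdot,C)<\tau)=P_1(C)$. Let $Q^*$ be obtained by moving everyone within distance $\tau$ of $C$ to a nearest point of $C$. Its potential is
\begin{equation}\label{eq:phistar}
\varphi(x)=\tfrac12|x|^2+\tfrac12\big(\tau^2-\dist(x,C)^2\big)_+ .
\end{equation}

\begin{prop}\label{p:free}
Suppose that Assumption~\ref{a:int} holds for $Q^*$, and let $\Gamma^*$ be its price. Then
\[
\inf_{Q:\ Q(C)=P_1(C)}\Cost_\eps(P_0,Q)=W_2^2(P_0,Q^*)+\Gamma^*\eps^2+o(\eps^2).
\]
For Euclidean similarity and $C=\{x_1\ge0\}$,
\begin{equation}\label{eq:linear}
\Gamma^*=(1-\delta)\,d\,c_d+\delta\,(d-1)\,c_{d-1}+\frac\tau{12}\int_{\{x_1=-\tau\}}p\,d\mathcal H^{d-1},
\end{equation}
where the middle term is zero if $d=1$.
\end{prop}

The terms in \eqref{eq:linear} come from the people whom the unconstrained repair leaves alone, those it moves to the decision boundary, and those at the cutoff for being moved.

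\section{Worked Example}

In this section, we evaluate the formulas for three counterfactual distributions of one classifier.

\paragraph{Setup}
Let $P_0=N(-e_1,I)$, $P_1=N(0,I)$ and $C=\{x_1\ge0\}$, with Euclidean similarity. Then $\tau=1$ and $\delta\approx0.341$. Each distribution in Table~\ref{t} removes the disparity.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
& & \multicolumn{4}{c}{\textsc{Price} $\Gamma$}\\
\cmidrule(lr){3-6}
\textsc{Counterfactual} & $W_2^2$ & $d=1$ & $d=2$ & $d=3$ & $d=10$\\
\midrule
Baseline $P_1$ & $1$ & $0.083$ & $0.203$ & $0.338$ & $1.394$\\
Cheapest $Q^*$ & $0.127$ & $0.088$ & $0.195$ & $0.325$ & $1.374$\\
Uniform on $\{-2e_1,0\}$ & $d-0.596$ & $0.066$ & $0.066$ & $0.066$ & $0.066$\\
\bottomrule
\end{tabular}
\caption{Unconstrained cost and price of individual fairness, rounded from \eqref{eq:Gamma} and \eqref{eq:linear}.}
\label{t}
\end{table}

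\paragraph{Discussion}
The classifier reads one feature, and the cheapest unconstrained repair changes only that feature. Its price nevertheless grows like $d/(2\pi)$, because every feature passed through the preprocessor distinguishes similar people and must be blurred. The discrete target has a price that does not depend on $d$, but it discards those features at a much larger transport cost.

\section{Conclusion}

We have found the leading cost of making a transport-based repair individually fair. It is a local functional of the unconstrained transport map, and additive noise followed by transport is enough to attain it asymptotically.

\paragraph{Limitations}
For $d\ge2$, our transport results hold as $\eps\to0$ with $P_0$ and $Q$ fixed, and give no rate for the error term. They need a continuous density $p$, so they do not cover categorical features. For matrices of rank at least three that fail the threshold on their range, we have bounds on $\Phi$ but no closed form. As in \citet{wang}, the constraint compares people within the target group only, and the cost measures distortion of features, not loss of accuracy.

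\appendix
\section{Omitted Proofs}\label{app}

We use throughout that applying a fixed randomized map cannot increase total variation distance.

\subsection{Proof of Proposition~\ref{p:lp}}
\begin{proof}
Let $X_n\sim\hat P_n$, and let $T$ be feasible for $(P_0,Q)$. By \eqref{eq:fair} and $\X\subseteq\supp P_0$, every $T(x)$ lies in $\supp Q$ almost surely. Also, $x\mapsto\E f(x,T(x))$ is bounded and continuous for each continuous $f$ on $\R^{2d}$. Hence $(X_n,T(X_n))\to(X,T(X))$ in law. Follow $T$ by an optimal coupling from the law of $T(X_n)$ to $\hat Q_n$. This preserves fairness and changes the cost by $o(1)$. Thus $\limsup\Cost_\eps(\hat P_n,\hat Q_n)\le\Cost_\eps(P_0,Q)$.

Conversely, let $T_n$ be optimal for the $n$th program, along a subsequence that attains the lower limit. For continuous $f:\supp Q\to[0,1]$, the function $x\mapsto\E f(T_n(x))$ extends from the atoms to a $1/\eps$-Lipschitz function on $\overline\X$. By the Arzel\`a--Ascoli theorem, we may assume that these functions converge uniformly for a countable dense set of $f$. Every $x\in\X$ is a limit of atoms $x_n$ of $\hat P_n$. So $T_n(x_n)$ converges in law to a limit $T(x)$ that does not depend on the choice of $x_n$. Total variation distance is lower semicontinuous under weak convergence, so $T$ is $\eps$-fair. Realizing $X_n\to X$ almost surely shows that $(X_n,T_n(X_n))\to(X,T(X))$ in law. Hence $T$ is feasible and its cost is the limit of the costs.
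\end{proof}

\subsection{Proof of Proposition~\ref{p:line}}
\begin{proof}
The map $x\mapsto x+\eps U$ is $\eps$-fair and $F$ is continuous, so $T^*$ is feasible. Let $T$ be any feasible preprocessor. Fix $t$ with $0<F_Q(t)<1$, and put $k(x)=\Pr(T(x)>t)$ and $k^*(x)=\Pr(T^*(x)>t)$. These functions have the same mean under $P_0$. The first is $1/\eps$-Lipschitz. The second is an affine function of slope $1/\eps$, clipped to $[0,1]$.

Suppose that $x<x'$, $k^*(x)>k(x)$ and $k^*(x')<k(x')$. Then $0<k^*(x)\le k^*(x')<1$, so
\[
k(x')-k(x)>k^*(x')-k^*(x)=(x'-x)/\eps,
\]
which is impossible. Thus $k^*-k$ has mean zero and never passes from positive to negative values. It follows that $\Pr(X>s,T(X)>t)\le\Pr(X>s,T^*(X)>t)$ for all $s$. For the other values of $t$ the two sides are equal. Hoeffding's identity
\[
\operatorname{Cov}(X,Y)=\iint\big[\Pr(X>s,Y>t)-\Pr(X>s)\Pr(Y>t)\big]\,ds\,dt
\]
shows that $T^*$ maximizes $\E[XY]$, and hence minimizes the cost.
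\end{proof}

\subsection{Properties of Admissible Noise}

If $\TV(Z+v,Z)\le L\|v\|$ for all $v$, then $LZ$ is admissible. A noise with a smooth density $\rho$ is admissible if and only if
\begin{equation}\label{eq:dirtv}
\int|\partial_v\rho|\le2\|v\|\qquad\text{for all }v .
\end{equation}
One direction is Fatou's lemma, and the other is integration along a segment. Call a noise \emph{regular} if it has an even, smooth, compactly supported density. A large dilate of any regular noise is admissible.

\begin{lem}\label{l:noise}
The infimum defining $\Phi(A)$ may be restricted to regular admissible noises. For every vector $n$, $\Phi(nn^\top)=\|n\|_*^2/12$.
\end{lem}
\begin{proof}
Let $Z$ be admissible with $\E[Z^\top AZ]<\infty$. Multiply it by an independent random sign and add a small independent regular noise. This preserves admissibility, changes the objective arbitrarily little, and gives an even smooth density $\rho$. Multiply $\rho$ by an even smooth cutoff at scale $R$ and normalize. As $R\to\infty$, the objective converges and \eqref{eq:dirtv} holds up to a factor $1+o(1)$. A dilation removes this factor.

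For the second claim, let $n\ne0$ and choose $v$ with $\|v\|=1$ and $n\cdot v=\|n\|_*$. If $Z$ is admissible, then $S=n\cdot Z/\|n\|_*$ satisfies $\TV(S+t,S)\le|t|$. So $S$ has a density bounded by $1$, and $\E S^2\ge1/12$.

Conversely, let $Z=Uv+RV$, where $U$ is uniform on $[-\frac12,\frac12]$ and $V$ is an independent regular noise in the subspace $n^\perp$. Any $w$ can be written as $tv+w'$ with $w'\in n^\perp$ and $|t|=|n\cdot w|/\|n\|_*\le\|w\|$. Hence $\TV(Z+w,Z)\le(1+O(1/R))\|w\|$, while $\E(n\cdot Z)^2=\|n\|_*^2/12$. Let $R\to\infty$.
\end{proof}

By \eqref{eq:hess} and homogeneity, the lemma shows that the two expressions in \eqref{eq:Gamma} agree.

\subsection{Proof of Proposition~\ref{p:main}}\label{app:main}

Let $\varphi^*$ be the convex conjugate of $\varphi$, and put
\[
G(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y\ge0 .
\]
Both potentials have affine minorants, and $\varphi(X)+\varphi^*(\nabla\varphi(X))=X\cdot\nabla\varphi(X)$ is integrable. So $\varphi\in L^1(P_0)$ and $\varphi^*\in L^1(Q)$. For every coupling $(X,Y)$ of $P_0$ and $Q$, we therefore have
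\begin{equation}\label{eq:gap}
\E|X-Y|^2-W_2^2(P_0,Q)=2\,\E\big[X\cdot(\nabla\varphi(X)-Y)\big]=2\,\E\,G(X,Y).
\end{equation}
The lower bound follows from the next lemma, which places no constraint on the output law.

\begin{lem}\label{l:lower}
For any $\eps$-fair preprocessors $T_\eps$, we have $\liminf_{\eps\to0}2\eps^{-2}\,\E\,G(X,T_\eps(X))\ge\Gamma$.
\end{lem}
\begin{proof}
Put $e_\eps(x)=2\eps^{-2}\E\,G(x,T_\eps(x))$. Pass to a sequence attaining the lower limit, which we may assume is finite. Since $p$ is locally bounded below, we may assume that $e_\eps\,dx$ converges against $C_c(\X)$ to a Radon measure $\nu$. The lower limit is at least $\int p\,d\nu$. It remains to show that $\nu\ge\Phi(H)m$. Throughout, $\zeta\in C_c(\X)$ is nonnegative.

\textbf{Absolutely continuous part.}
By Alexandrov's theorem \citep[Section 6.4]{evans}, for almost every $x\in\X$,
\[
\varphi(x+z)=\varphi(x)+\nabla\varphi(x)\cdot z+\tfrac12z^\top Az+o(|z|^2),\qquad A=\nabla^2\varphi(x).
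\]
Fix such an $x$. Let $U$ be $R$ times a fixed regular admissible noise, and let $\rho$ be its density. For small $\eps$, put $Y=T_\eps(x+\eps U)$, $\hat U=\E[U\mid Y]$ and $Z=U-\hat U$.

Write $K_{x'}$ for the law of $T_\eps(x')$. The laws of $(U,Y)$ and $(U+v,Y)$ are
\[
\rho(u)\,du\,K_{x+\eps u}(dy)\qquad\text{and}\qquad\rho(u-v)\,du\,K_{x+\eps(u-v)}(dy).
\]
Their first marginals are within $\|v\|/R$ in total variation. Where both densities are positive, their conditional laws are within $\|v\|$, by \eqref{eq:fair}. Subtracting the same function $\hat U$ of $Y$ from the first coordinate gives $\TV(Z+v,Z)\le(1+1/R)\|v\|$. Therefore
\[
\E[Z^\top AZ]\ge(1+1/R)^{-2}\,\Phi(A).
\]
The definition of $\varphi^*$ gives $G(x+\eps U,Y)\ge\varphi(x+\eps U)-\varphi(x+\eps\hat U)-\eps\,Y\cdot Z$, and the last term has mean zero given $Y$. Since $U$ and $\hat U$ are bounded uniformly in $\eps$, the expansion of $\varphi$ yields
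\[
\E\,e_\eps(x+\eps U)\ge\E[U^\top AU]-\E[\hat U^\top A\hat U]-o(1)=\E[Z^\top AZ]-o(1).
\]
Now $\int\zeta(x)\,\E\,e_\eps(x+\eps U)\,dx=\int e_\eps(x)\,\E\,\zeta(x-\eps U)\,dx\to\int\zeta\,d\nu$. Fatou's lemma, followed by $R\to\infty$, gives
\begin{equation}\label{eq:ac}
\nu\ge\Phi(\nabla^2\varphi)\,dx .
\end{equation}

\textbf{Singular part.}
Fix $v$ with $\|v\|=1$ and a line $t\mapsto x+tv$ that meets $\supp\zeta$. Choose a compact interval $I$ with $x+Iv\subset\X$ whose interior contains the support of $\zeta$ on this line. Put $f(t)=\varphi(x+tv)$ on $I$ and $f^*(s)=\max_{t\in I}(st-f(t))$. The right derivative $\theta$ of $f^*$ is the generalized inverse of $f'$. On the interior of $I$, it pushes Lebesgue measure forward to the measure $f''$.

Let $t$ be interior to $I$, let $s_t\in\partial f(t)$, and put $u=v\cdot y$. Since $\varphi^*(y)\ge x\cdot y+f^*(u)$,
\begin{align*}
G(x+tv,y)&\ge f(t)+f^*(u)-tu=\int_{s_t}^u(\theta(s)-t)\,ds\\
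&=\int_\R\Big[(\theta(s)-t)_+\mathbf 1\{u>s\}+(t-\theta(s))_+\mathbf 1\{u\le s\}\Big]ds .
\end{align*}
The function $k_s(t)=\Pr(v\cdot T_\eps(x+tv)>s)$ is $1/\eps$-Lipschitz. Put $\zeta_\eps(z)=\min_{|r|\le\eps/2}\zeta(z+rv)$. Keeping only the points $t=\theta(s)\pm r$ with $0\le r\le\eps/2$, we get
\begin{align*}
\int(\zeta e_\eps)(x+tv)\,dt
&\ge\frac2{\eps^2}\int_\R\zeta_\eps(x+\theta(s)v)\int_0^{\eps/2}r\big[k_s(\theta(s)-r)+1-k_s(\theta(s)+r)\big]\,dr\,ds\\
&\ge\frac2{\eps^2}\int_0^{\eps/2}r\Big(1-\frac{2r}\eps\Big)dr\int\zeta_\eps(x+tv)\,f''(dt)
=\frac1{12}\int\zeta_\eps(x+tv)\,f''(dt).
\end{align*}
Integrating over parallel lines gives $\int\zeta e_\eps\,dx\ge\frac1{12}\int\zeta_\eps\,v^\top Hv\,dm$. Letting $\eps\to0$, we obtain $\nu\ge\frac1{12}v^\top Hv\,m\ge\frac1{12}(n\cdot v)^2m_s$. Take densities with respect to $m_s$, and then the supremum over a countable dense set of $v$. This gives $\nu\ge\frac1{12}\|n\|_*^2m_s$. This measure and the right side of \eqref{eq:ac} are mutually singular, so $\nu$ dominates their sum, which is $\Phi(H)m$.
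\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
It remains to derive the upper bound from Proposition~\ref{p:alg}, which is proved independently in Appendix~\ref{app:alg}. Fix $\eta>0$. By Lemma~\ref{l:noise} and separability, there are regular admissible noises with covariances $\Sigma_1,\Sigma_2,\dots$ such that $\Phi(A)=\inf_j\tr(\Sigma_jA)$ for all $A\succeq0$. By dominated convergence, for some $k$,
\[
\int p\,\min_{j\le k}\tr(\Sigma_jH)\,dm\le\Gamma+\eta .
\]
Partition $\X$ into Borel sets $B_1,\dots,B_k$ according to the minimizing index. The measure $\bar p\,m$ is finite, so there are compact sets $F_j\subseteq B_j$ whose union $F$ satisfies
\[
\Big(4dR_0^2+\max_{j\le k}\tr\Sigma_j\Big)\int_{\X\setminus F}\bar p\,dm\le\eta .
\]
Discard the empty $F_j$. Choose Lipschitz functions $\chi_j:\R^d\to[0,1]$ with disjoint compact supports in $\X$ and $\chi_j=1$ near $F_j$. The bound in Proposition~\ref{p:alg} is then at most $\Gamma+2\eta$.
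\end{proof}

For Example~\ref{e:arms}, identify action $k$ with the output $\gamma_k$. Since $\varphi^*(\gamma_k)\le-a_k$, the reward lost at $x$ is at least $G(x,\gamma_k)$, with equality if action $k$ is optimal somewhere. Lemma~\ref{l:lower} gives the lower bound. Proposition~\ref{p:main} and \eqref{eq:gap}, with $Q$ the law of $\nabla\varphi(X)$, give the upper bound.

\subsection{Proof of Proposition~\ref{p:ball}}

Write $q(z)=z^\top Az$, and write $\langle\cdot\rangle$ for the average over the unit sphere. For a convex body $K$, let $\mathsf b(K)$ be the largest $(d-1)$-volume of a hyperplane projection of $K$. Slicing along $v$ gives $|K\setminus(K+v)|\le\mathsf b(K)|v|$. So uniform noise on $(\mathsf b(K)/|K|)K$ is admissible, and
\begin{equation}\label{eq:body}
\Phi(A)\le\Psi(K):=\frac{\mathsf b(K)^2}{|K|^3}\int_Kq .
\end{equation}

\begin{proof}
\textbf{Bounds.}
The unit ball has $\Psi=c_d\tr A$. The lower bound follows from the spectral decomposition of $A$, superadditivity of $\Phi$, and Lemma~\ref{l:noise}. A coordinate projection of an admissible noise is admissible, so $\Phi(A\oplus0)\ge\Phi(A)$. If $Z$ and $Z'$ are independent and admissible, then $(1+1/R)(Z,RZ')$ is admissible. Letting $R\to\infty$ gives the reverse inequality.

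For $d=1$ the two bounds coincide, and the case $A=0$ is trivial. So let $d\ge2$, normalize $\tr A=d+2$, and put $B=A-I$. Then $\tr B=2$, and we must show that $\Phi(A)=r_d^2$ if and only if $B\succeq0$.

\textbf{Sufficiency.}
If $B\succeq0$, then $A$ is a convex combination of matrices $I+2ee^\top$ with $|e|=1$. By concavity and rotation invariance, it suffices to treat $q(z)=3s^2+|y|^2$, where $z=(s,y)\in\R\times\R^{d-1}$.

The identities $\langle|v_1|\rangle=2r_d/d$ and $\langle|v_1|^3\rangle=\frac2{d+1}\langle|v_1|\rangle$ give, on decomposing $v$ along $\xi$,
\[
N(\xi):=\frac{d(d+1)}{2r_d}\big\langle v_1^2\,|v\cdot\xi|\big\rangle=|\xi|+\frac{\xi_1^2}{|\xi|}.
\]
In particular, $N$ is a norm. Let $Z$ be regular and admissible, and let $\rho$ be the density of $Z/r_d$. By \eqref{eq:dirtv}, $\int|\partial_v\rho|\le2r_d$ for unit $v$. Since $\langle v_1^2\rangle=1/d$,
\begin{equation}\label{eq:Nbound}
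\int N(\nabla\rho)\le d+1 .
\end{equation}
Put $t=|y|$ and $\eta=\sqrt{1-s^2}$. Define the Lipschitz vector field
\[
\sigma(s,y)=\begin{cases}
\big(3s-s^3,\ \tfrac12(3\eta^2-t^2)\,y\big), & |s|<1,\ t\le\eta,\\
\big(3s-s^3,\ \eta^3y/t\big), & |s|<1,\ t>\eta,\\
\big(2\operatorname{sign}s,\ 0\big), & |s|\ge1 .
\end{cases}
\]
For a unit vector $u\in\R^{d-1}$, we have $\nabla N(s,\pm\eta u)=(3s-s^3,\pm\eta^3u)$. Also $0\le\frac12(3\eta^2-t^2)t\le\eta^3$ for $t\le\eta$. So each value of $\sigma$ is a convex combination of gradients of $N$, and $|\sigma\cdot\xi|\le N(\xi)$ for all $\xi$.

Next, $\dv\sigma\ge\frac{d+1}2(3-q)$ almost everywhere. To see this, note that $3-q=3\eta^2-t^2$ when $|s|<1$. In the first region, direct differentiation gives equality. In the second, $\dv\sigma=3\eta^2+(d-2)\eta^3/t$, and
\[
\eta^2\ge\eta^3/t\ge\tfrac12(3\eta^2-t^2),
\]
where the last step is the inequality $2\eta^3+t^3\ge3\eta^2t$. In the third region, $\dv\sigma=0$ and $q\ge3$. Therefore, by \eqref{eq:Nbound},
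\[
\frac{d+1}2\int(3-q)\rho\le\int\rho\dv\sigma=-\int\sigma\cdot\nabla\rho\le d+1 .
\]
This says that $\int q\rho\ge1$, that is, $\E\,q(Z)\ge r_d^2$.

\textbf{Necessity.}
Suppose that $B$ has a negative eigenvalue, and put $\beta(v)=v^\top Bv$. Let $\mathcal Rf(v)$ be the average of $f$ over the unit sphere of $v^\perp$. This transform is self-adjoint, and it is a bijection on the even polynomial functions on the sphere \citep[Section 3.4]{groemer}. For $d=2$ it acts on even functions as a quarter turn. For unit $u$,
\[
(d-1)\,\mathcal R\beta(u)=\tr B-\beta(u)=3-q(u).
\]
The inequality $2\max g-d\langle g\beta\rangle<0$ holds for $g=\min(\beta,0)$. By uniform approximation, it holds for some even polynomial $g$. Write $g=\mathcal Rf$ with $f$ an even polynomial.

For small $t>0$, the function $1+tf$ is the support function of a convex body $K_t$. The projection of $K_t$ onto $v^\perp$ has the same support function on $v^\perp$. The body and its projections have radial function $1+tf+O(t^2)$, uniformly in $v$. In polar coordinates, up to errors $O(t^2)$,
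\[
|K_t|=\omega_d\big(1+td\langle f\rangle\big),\qquad\int_{K_t}q=\omega_d\big(1+td\langle fq\rangle\big),\qquad\mathsf b(K_t)=\omega_{d-1}\big(1+t(d-1)\max g\big).
\]
Since $\langle f(3-q)\rangle=(d-1)\langle g\beta\rangle$, we obtain
\[
\Psi(K_t)=r_d^2\Big(1+t(d-1)\big[2\max g-d\langle g\beta\rangle\big]+O(t^2)\Big).
\]
By \eqref{eq:body}, $\Phi(A)<r_d^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:plane}}
\begin{proof}
Write $z=(s,y)$ and $q=as^2+by^2$. The average of $q$ over $K_\lambda$ is continuous in $\lambda$. It equals $b/2>\lambda/3$ at $\lambda=b$, and $(a+b)/4<\lambda/3$ at $\lambda=a$. So a suitable $\lambda$ exists. Fix one and write $K=K_\lambda$. Since $\mathsf b(K)=2$, the stated noise is admissible and has objective $\Psi(K)=4\lambda/(3|K|^2)$. We prove the matching lower bound.

\textbf{A dual norm.}
Put $w(\theta)=(\lambda-a\sin^2\theta-b\cos^2\theta)_+$. The field $(\lambda-q)z$ vanishes on the elliptic part of $\partial K$, so the divergence theorem gives
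\begin{equation}\label{eq:flux}
2\int_{-\pi/2}^{\pi/2}w\,d\theta=\int_K(2\lambda-4q)=\tfrac23\lambda|K|=\int_K(\lambda-q).
\end{equation}
Define the norm
\[
N(\xi)=\frac12\int_{-\pi/2}^{\pi/2}|\xi_1\cos\theta-\xi_2\sin\theta|\,w(\theta)\,d\theta ,
\]
which is even in each coordinate. We claim that every nonnegative, compactly supported Lipschitz function $\rho$ satisfies
\begin{equation}\label{eq:claim}
\int(\lambda-q)\rho\le\int N(\nabla\rho).
\end{equation}
This suffices. If $Z$ is regular and admissible, the density $\rho$ of $\frac{|K|}2Z$ has $\int|\partial_v\rho|\le4/|K|$ for unit $v$. By \eqref{eq:flux}, $\int N(\nabla\rho)\le\frac23\lambda$. Then \eqref{eq:claim} gives $\int q\rho\ge\lambda/3$, that is, $\E\,q(Z)\ge4\lambda/(3|K|^2)$.

\textbf{Symmetrization.}
Replace $\rho(\cdot,y)$ by its symmetric decreasing rearrangement, for each $y$. The result is Lipschitz with compact support, and the left side of \eqref{eq:claim} does not decrease. The right side does not increase. This is the P\'olya--Szeg\H{o} inequality for Steiner symmetrization, which holds for any nonnegative convex function of $\nabla\rho$ that vanishes at $0$ and is even in the symmetrized coordinate \citep{cianchi}. So we may assume that $\bar\rho(s)=\max_y\rho(s,y)$ is even and nonincreasing in $|s|$.

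\textbf{Calibration.}
For $s=\sin\phi$ with $|\phi|\le\pi/2$, put
\[
\alpha(s)=\int_0^\phi w\cos\theta\,d\theta,\qquad\beta(s)=\int_{|\phi|}^{\pi/2}w\sin\theta\,d\theta\ge0 ,
\]
and extend both continuously by constants for $|s|>1$. Since
\[
(\alpha,\beta)=\frac12\int_{-\pi/2}^{\pi/2}\operatorname{sign}(\phi-\theta)\,(\cos\theta,-\sin\theta)\,w\,d\theta
\]
and $N$ is even in each coordinate, we have $N(\xi)\ge-\alpha\xi_1+\beta|\xi_2|$. Also $\int|\partial_y\rho|\,dy\ge2\bar\rho(s)$. Hence
\[
\int N(\nabla\rho)\ge\int\alpha'(s)\rho\,dz+2\int\beta\bar\rho\,ds,\qquad\alpha'(s)=\big(\lambda-as^2-b(1-s^2)\big)_+ .
\]
Let $\eta(s)$ be the half-length of the vertical slice of $K$ at $s$, or zero if the slice is empty. Then
\begin{equation}\label{eq:slice}
\lambda-q-\alpha'=\min\{\lambda-as^2,\ b(1-s^2)\}-by^2\le b(\eta^2-y^2),
\end{equation}
with equality on $K$. Since $\int b(\eta^2-y^2)_+\,dy=\frac43b\eta^3$, we obtain
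\begin{equation}\label{eq:Theta}
\int(\lambda-q)\rho-\int N(\nabla\rho)\le2\int\Theta\,\bar\rho\,ds,\qquad\Theta=\tfrac23b\eta^3-\beta .
\end{equation}

The even function $\Theta$ has integral zero. Indeed, $\eta=\cos\phi$ wherever $\alpha'>0$, so $\int\eta\alpha'\,ds=\int_{-\pi/2}^{\pi/2}w\cos^2\theta\,d\theta$. Integration by parts gives $\int\beta\,ds=\int_{-\pi/2}^{\pi/2}w\sin^2\theta\,d\theta$. Integrating \eqref{eq:slice} over $K$ and using \eqref{eq:flux},
\[
2\int\Theta\,ds=\int_K(\lambda-q)-2\int\eta\alpha'\,ds-2\int\beta\,ds=0 .
\]

Finally, put $s_0^2=(\lambda-b)/(a-b)$, so that $w=(a-b)(\cos^2\theta-(1-s_0^2))_+$. For $s\ge s_0$, we have $\beta=0$ and $\Theta\ge0$. For $0\le s\le s_0$, we have $\eta=\sqrt{1-s^2}$, and the substitution $\cos\theta=t\eta$ gives
\[
\frac{\Theta(s)}{\eta(s)^3}=\frac{2b}3-(a-b)\int_0^1\Big(t^2-\frac{1-s_0^2}{1-s^2}\Big)_+dt .
\]
This is nondecreasing in $s$. So for some $s_1\ge0$, we have $\Theta\le0$ on $|s|<s_1$ and $\Theta\ge0$ on $|s|>s_1$. By the monotonicity of $\bar\rho$,
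\[
\int\Theta\,\bar\rho\,ds\le\bar\rho(s_1)\int\Theta\,ds=0 .
\]
Together with \eqref{eq:Theta}, this proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Proposition~\ref{p:alg}}\label{app:alg}
\begin{proof}
The laws of $(J,W)$ at inputs $x$ and $x'$ are within $(\Lambda+1/\kappa)\|x-x'\|=\|x-x'\|/\eps$ in total variation. The output depends on the input only through $(J,W)$, so the algorithm is $\eps$-fair. Given $J=j$, the output has the same law as $\nabla\varphi(X)$. Hence $Y\sim Q$.

Let $\E_j$ denote expectation given $J=j$. Put $\pi_j=\Pr(J=j)$ and $\Delta_j=\E_j[X\cdot(\nabla\varphi(X)-Y)]$. As in \eqref{eq:gap}, $\Delta_j=\E_jG(X,Y)\ge0$, and the excess cost is $2\sum_j\pi_j\Delta_j$. Since $\kappa/\eps\to1$, we may normalize by $\kappa^2$.

\textbf{The pieces $j\ge1$.}
Given $J=j$, the output lies in a compact set that does not depend on $\kappa$. By Kantorovich duality, there are convex functions $\psi_\kappa$ on $\R^d$, with $\psi_\kappa(0)=0$ and a common Lipschitz constant, such that
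\[
\E_j[X\cdot Y]=\E_j[M\cdot Y]=\E_j\psi_\kappa(M)+\E_j\psi_\kappa^*(\nabla\varphi(X)).
\]
Rearranging gives
\begin{equation}\label{eq:split}
\Delta_j+\E_j\big[\psi_\kappa(X)+\psi_\kappa^*(\nabla\varphi(X))-X\cdot\nabla\varphi(X)\big]=\E_j\big[\psi_\kappa(X)-\psi_\kappa(M)\big]=:S_\kappa .
\end{equation}
Both terms on the left are nonnegative.

We now bound $S_\kappa$. The variable $W$ has a density, and $\psi_\kappa(M)\ge\psi_\kappa(W)+\nabla\psi_\kappa(W)\cdot(M-W)$. Since $M=\E_j[X\mid W]$,
\[
S_\kappa\le\E_j\big[\psi_\kappa(X)-\psi_\kappa(W)-\nabla\psi_\kappa(W)\cdot(X-W)\big].
\]
The integrand is nonnegative. Let $g\in C_c^\infty(\R^d)$ be nonnegative, with $g>\chi_jp$ on $\supp\chi_j$. For small $\kappa$, we have $(\chi_jp)(w-\kappa Z_j)\le g(w)$ for all $w$. Change variables to $w=x+\kappa Z_j$ and use this bound. The gradient term then vanishes, because $\E Z_j=0$. We obtain
\begin{align}
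\pi_jS_\kappa&\le\int g(w)\,\E\big[\psi_\kappa(w-\kappa Z_j)-\psi_\kappa(w)\big]\,dw=\int\psi_\kappa(w)\,\E\big[g(w+\kappa Z_j)-g(w)\big]\,dw\notag\\
&=\frac{\kappa^2}2\int\psi_\kappa\tr(\Sigma_j\nabla^2g)\,dw+O(\kappa^3).\label{eq:taylor}
\end{align}
In particular, $S_\kappa\to0$.

Take a sequence attaining $\limsup\Delta_j/\kappa^2$ along which $\psi_\kappa\to\psi$ locally uniformly. Then $\liminf\psi_\kappa^*\ge\psi^*$ pointwise. By \eqref{eq:split} and Fatou's lemma, $\psi(X)+\psi^*(\nabla\varphi(X))=X\cdot\nabla\varphi(X)$ almost surely given $J=j$. Thus $\nabla\psi=\nabla\varphi$ almost everywhere on the open set $\{\chi_j>0\}$, and so $D^2\psi=D^2\varphi$ on that set. By \eqref{eq:split} and \eqref{eq:taylor},
\[
\limsup\frac{2\pi_j\Delta_j}{\kappa^2}\le\int\psi\tr(\Sigma_j\nabla^2g)\,dw=\int g\,d\tr(\Sigma_jD^2\psi).
\]
The limit $\psi$ does not depend on $g$. Let $g\to\chi_jp$ uniformly, with supports in a fixed compact set. The right side tends to $\int\chi_jp\tr(\Sigma_jH)\,dm$.

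\textbf{The piece $j=0$.}
Assume that $2R_0\kappa$ is smaller than both $\ell$ and $\dist(F,\supp\chi_0)$. Let $B_w=\{x\in\X:|x-w|<R_0\kappa\}$. When nonempty, this set is convex, and $m(B_w)<\infty$ by Assumption~\ref{a:int}. Let $a(w)$ be the Lebesgue average of $\nabla\varphi$ over $B_w$.

On a bounded convex domain $B$, a function $u$ with mean zero satisfies $\int_B|u|\le\frac12\operatorname{diam}(B)\,|Du|(B)$. This is proved for $W^{1,1}$ by \citet{acosta}, and extends to functions of bounded variation by approximation. Applying it to each coordinate of $\nabla\varphi-a(w)$ gives
\[
\int_{B_w}|\nabla\varphi-a(w)|\,dx\le dR_0\kappa\,m(B_w).
\]
Given $J=0$ and $W$, the variables $X$ and $X'$ are independent, have the same law, and lie in $B_W$. Hence
\[
\Delta_0=\E_0\big[(X-X')\cdot(\nabla\varphi(X)-a(W))\big]\le2R_0\kappa\,\E_0|\nabla\varphi(X)-a(W)| .
\]
For every $x\in B_w$, we have $\sup_{B_w}(\chi_0p)\le\bar p(x)\mathbf 1\{x\notin F\}$. By Fubini's theorem,
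\[
\pi_0\Delta_0\le\frac{2dR_0^2\kappa^2}{\omega_d(R_0\kappa)^d}\int_{\R^d}\int_{B_w\setminus F}\bar p\,dm\,dw=2dR_0^2\kappa^2\int_{\X\setminus F}\bar p\,dm .
\]
Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{p:free}}
\begin{proof}
The function $\dist(\cdot,C)$ has a unit gradient almost everywhere outside $C$. Its positive level sets are therefore null, and $\tau$ exists. The function in \eqref{eq:phistar} can be written as
\[
\varphi(x)=\max_y\big\{x\cdot y-\tfrac12|y|^2+\tfrac12\tau^2h(y)\big\}.
\]
So it is convex, and for almost every $x$ the maximizer is $\nabla\varphi(x)$. The maximizer is a nearest point of $C$ if $\dist(x,C)<\tau$, and is $x$ if $\dist(x,C)>\tau$. Thus $\varphi$ is the potential of $Q^*$, and $Q^*(C)=P_1(C)$. Proposition~\ref{p:main} gives the upper bound.

The same representation gives $\varphi^*(y)\le\frac12|y|^2-\frac12\tau^2h(y)$. Hence
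\[
|x-y|^2\ge|x|^2-2\varphi(x)+\tau^2h(y)+2G(x,y),
\]
with equality and $G=0$ at $y=\nabla\varphi(x)$. Every output $Y$ with $\E\,h(Y)=P_1(C)$ therefore satisfies
\[
\E|X-Y|^2\ge W_2^2(P_0,Q^*)+2\,\E\,G(X,Y).
\]
Lemma~\ref{l:lower} gives the lower bound.

For $C=\{x_1\ge0\}$, we have $\nabla^2\varphi=I-e_1e_1^\top$ on the band $-\tau<x_1<0$, which has probability $\delta$, and $\nabla^2\varphi=I$ almost everywhere else. The singular part is $\tau\,e_1e_1^\top$ times surface measure on $\{x_1=-\tau\}$. Equation \eqref{eq:linear} now follows from \eqref{eq:Gamma} and Proposition~\ref{p:ball}.
\end{proof}

\end{document}
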